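\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\bar\epsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf Exact Global Convergence of Singularly Perturbed Distributed Constrained Optimization: Sharp Conditions on the Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

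\begin{abstract}
This paper concerns the two-time-scale algorithm of Hoang and Ahn for constrained optimization over networks, for which semi-global practical stability was known. With the time-scale parameter $\epsilon(t)=c(1+t)^{-a}$, we prove that every solution converges to the exact optimizer if $1/2<a\le1$, or if $a=1/2$ and $c$ does not exceed an explicit constant. The costs need only be strictly convex and continuously differentiable, no rank condition is imposed, and any stable linear average estimator may be used. For the original estimator and homogeneous agents, this condition on $(a,c)$ is also necessary. For constant $\epsilon$, we show that the guaranteed region of attraction has radius of exact order $1/\epsilon$, and we give a frequency-domain test that is necessary and sufficient for global stability and exact convergence over costs of prescribed curvature. The results are applied to economic dispatch.
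\end{abstract}

\section{Introduction}
Economic dispatch, resource allocation and many other coordination tasks ask a network of agents to minimize a sum of private costs under constraints that involve all of them. A natural design places a slow saddle point dynamics on top of fast consensus filters, which supply the global quantities that an agent cannot measure. A parameter $\epsilon$ sets the ratio of the two time scales. We ask how this parameter must be chosen if the agents are to reach the optimizer exactly and from every initial state.

Hoang and Ahn \cite{HA} built such an algorithm from the smooth saddle point dynamics of \cite{DE,DSE} and the estimator of \cite{FYL}. They consider scalar strictly convex costs and affine constraints that satisfy Slater's condition and a rank condition. Their main theorem gives semi-global practical asymptotic (SPA) stability in the sense of \cite{TNM}: a given bounded set of initial states is steered into a given neighborhood of the optimizer once $\epsilon$ is small enough. It does not assert convergence for any particular $\epsilon$.

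Time-scale separation has been studied extensively elsewhere. The singularly perturbed algorithms of Liang \emph{et al.} \cite{LZH,LZCH} converge to suboptimal points. Hauswirth \emph{et al.} \cite{HBHD} derive sufficient bounds on the separation for optimization dynamics in feedback with a stable plant. The closest general result is that of Carnevale \emph{et al.} \cite{CMN}. It gives global exact convergence for a small constant parameter and a general consensus block, provided that the maps are globally Lipschitz and that the centralized method has a Lyapunov function whose gradient is dominated by its dissipation. Ren \emph{et al.} \cite{RWSS} obtain exponential convergence under quadratic growth and rank conditions, locally in general and globally under additional global hypotheses. Strict convexity supplies none of these properties. In fact, we shall see that no constant $\epsilon$ makes the algorithm of \cite{HA} globally convergent for all strictly convex costs.

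Exact convergence with constant gains is known for other vector fields, in which the consensus terms and the gradient terms are designed together \cite{YHL,Kia,LS}. We claim no priority for exact distributed convergence as such, and we prove no rates. Our subject is the modular design, in which the estimator is given and only the separation is adjusted. Step sizes that are not square summable are known to be admissible for primal subgradient methods \cite{WLRS}. For the primal-dual loop considered here they are admissible only up to a sharp threshold.

In this work we keep the equations of \cite{HA}, allow vector decisions and nonlinear convex local constraints, and drop the rank condition. We prove three results.
\begin{enumerate}
\item For $\epsilon(t)=c(1+t)^{-a}$, convergence is global and exact if $1/2<a\le 1$, or if $a=1/2$ and $\nu\gamma c^2\le1$ (Theorem~\ref{th:main}). The number $\gamma$ is a maximum of local quantities, and $\nu=2$ on every graph for the estimator of \cite{HA} with a common multiplier gain. For that estimator and homogeneous agents the condition is necessary as well.
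\item For constant $\epsilon$, the conclusion of \cite{HA} holds on a region of radius of order $1/\epsilon$, and this order is optimal. On that region, convergence is exact for small $\epsilon$ if the cost grows quadratically at the optimizer (Theorem~\ref{th:spa}).
\item For constant $\epsilon$ and a prescribed lower bound on the curvature, a frequency-domain inequality is equivalent to global stability and exact convergence for all problems in the class (Theorem~\ref{th:freq}).
\end{enumerate}
To our knowledge, these are the first necessary and sufficient conditions on the separation for this design. Several tools are borrowed. The entropy Lyapunov function is from \cite{DE,DSE}, the change of variables is of the decoupling type in \cite{KKO}, and the use of Parseval's identity is the classical passivity argument \cite{Khalil}. The energy used at the critical exponent is in the spirit of \cite{SBC}. The destabilizing diagonal perturbation follows an idea from structured uncertainty analysis \cite{Doyle}.

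Section II fixes the notation and describes the estimators, and Section III states the problem and the assumptions. Section IV contains the algorithm and its analysis. Section V treats energy networks, and Section VI concludes.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|u|_P^2=u^\top Pu$. The imaginary unit is $\imath$, and $\re$ and $\im$ act entrywise. For a vector function $g$, the columns of $\nabla g$ are the gradients of its components. The letter $C$ denotes a positive constant that may change from line to line.

The $n\ge2$ agents communicate over an undirected connected graph with Laplacian eigenvalues $0=\sigma_1<\sigma_2\le\dots\le\sigma_n$. Each message lies in $\R^l$. Let $L$ be the Kronecker product of the Laplacian with $I_l$, let $\one=1_n\otimes I_l$, and let $\Pi=\one\one^\top/n$. Then $L\one=0$ and $|(I-\Pi)u|\le|Lu|/\sigma_2$.

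\begin{definition}
An \emph{average estimator} is a linear system $\dot y=Fy+Bu$, $\xi=Ey$, with $u,\xi\in\R^{nl}$, such that $F$ is Hurwitz and $G(s)=E(sI-F)^{-1}B$ satisfies $G(0)=-EF^{-1}B=\Pi$.
\end{definition}

The proportional-integral (PI) estimator of \cite{FYL}, used in \cite{HA}, is
\[
\dot\xi=-(I+L)\xi-L\zeta+u,\qquad \dot\zeta=L\xi .
\]
The component $\Pi\zeta$ is constant and has no effect, so we take $y=(\xi,(I-\Pi)\zeta)$ as the state. The matrix $G(s)$ is then symmetric. On the eigenspace of $L$ with eigenvalue $\sigma$ it acts as
\begin{equation}\label{eq:G}
G_\sigma(s)=\frac{s}{s^2+(1+\sigma)s+\sigma^2},\qquad
G_\sigma(\imath\omega)=\frac1{\alpha+\imath\vartheta},\quad \alpha=1+\sigma,\quad\vartheta=\omega-\frac{\sigma^2}{\omega}.
\end{equation}
In particular $G_0(s)=1/(s+1)$, and the PI estimator is an average estimator.

\section{Problem Formulation}
Agent $i$ controls $x_i\in\R^{d_i}$, and $x$ stacks these vectors. The problem is
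\begin{equation}\label{eq:P}
\text{minimize } f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad h(x)=\sum_{i=1}^n(A_ix_i+b_i)=0,\quad g(x)\le0 .
\end{equation}
Here $h(x)\in\R^l$, and each of the finitely many components $g_j$ depends on the variable of a single agent. With $A=\operatorname{blkdiag}(A_i)$ and $b$ the stack of the $b_i$, we have $h(x)=\one^\top(Ax+b)$. The Karush-Kuhn-Tucker (KKT) conditions are
\[
\nabla f(x^*)+\nabla g(x^*)\lambda^*+A^\top\one\mu^*=0,\quad h(x^*)=0,\quad g(x^*)\le0,\quad\lambda^*\ge0,\quad\lambda^{*\top}g(x^*)=0 .
\]

\begin{assumption}\label{as:cvx}
Each $f_i$ is strictly convex, each $g_j$ is convex, and all are continuously differentiable.
\end{assumption}
\begin{assumption}\label{as:kkt}
The KKT conditions have a solution.
\end{assumption}
\begin{assumption}\label{as:slater}
There is $x^\circ$ with $h(x^\circ)=0$ and $g(x^\circ)<0$.
\end{assumption}

Given the other two assumptions, Assumption~\ref{as:kkt} says only that a minimizer exists. This is presupposed in \cite{HA}, whose rank condition refers to the optimal multipliers. The minimizer $x^*$ is unique, but the set $Z$ of multipliers $z=(\mu^*,\lambda^*)$ need not be a singleton. Put $\hat x=x-x^*$ and, for $\varphi\in\{f,g_j\}$ and $z\in Z$,
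\begin{gather*}
\Delta_\varphi(x)=\varphi(x^*)-\varphi(x)+\nabla\varphi(x)^\top\hat x\ge0,\qquad
\phi(x)=f(x)-f(x^*)-\nabla f(x^*)^\top\hat x\ge0,\\
\phi_z(x)=f(x)-f(x^*)+\mu^{*\top}h(x)+\lambda^{*\top}g(x).
\end{gather*}

\begin{lemma}\label{le:cvx}
Let Assumptions~\ref{as:cvx} and \ref{as:kkt} hold. Then $\phi_z\ge\phi$. For each $\delta>0$ there is $C_\delta$ such that $|\hat x|\le C_\delta\phi(x)$ whenever $|\hat x|\ge\delta$, and $|\nabla\varphi(x)-\nabla\varphi(x^*)|\le\delta+C_\delta\Delta_\varphi(x)$ for all $x$.
\end{lemma}
\begin{pf}
The KKT conditions give $\phi_z-\phi=\lambda^{*\top}(g(x)-g(x^*)-\nabla g(x^*)^\top\hat x)\ge0$. The function $\phi$ is convex and vanishes only at $x^*$. Hence $\phi(x)\ge\delta^{-1}|\hat x|\min_{|u|=\delta}\phi(x^*+u)$ for $|\hat x|\ge\delta$. Finally, convexity gives $\varphi(x^*+u)\ge\varphi(x^*)-\Delta_\varphi(x)+\nabla\varphi(x)^\top u$. Therefore $(\nabla\varphi(x)-\nabla\varphi(x^*))^\top u\le\Delta_\varphi(x)+o(|u|)$, with a remainder independent of $x$. Maximize over a sufficiently small sphere.
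\end{pf}

\section{Main Results}
\subsection{Distributed Solution}
Let $\mu\in\R^{nl}$ stack the agents' copies of the equality multiplier. For a given average estimator, the algorithm is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot y^h&=Fy^h+B(Ax+b),\qquad\xi^h=Ey^h,\\
\dot y^\mu&=Fy^\mu+B\mu,\qquad\xi^\mu=Ey^\mu,\\
\dot x&=-\epsilon K^x\big(\nabla f(x)+\nabla g(x)\lambda+A^\top\xi^\mu\big),\\
\dot\mu&=\epsilon K(\xi^h-L\mu),\\
\dot\lambda_j&=\epsilon k_j^\lambda\lambda_jg_j(x).
\end{align}
\end{subequations}
The gains are $K^x=\operatorname{blkdiag}(k_i^xI)$ with $k_i^x>0$, $K=\operatorname{blkdiag}(K_i)$ with $K_i$ positive diagonal, and $k_j^\lambda>0$. We require $\lambda(0)>0$, and all other initial values are arbitrary. The time-scale parameter is
\[
\epsilon(t)=c(1+t)^{-a},\qquad c>0,\quad0\le a\le1 .
\]
With the PI estimator and $a=0$, this is the algorithm of \cite{HA}. A solution is said to \emph{converge exactly} if $x(t)\to x^*$ and the distance from $(\mu(t),\lambda(t))$ to $\{(\one\mu^*,\lambda^*):z\in Z\}$ tends to zero.

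Two numbers govern the analysis. The first is
\[
\gamma=\max_i\,k_i^x\|K_i^{1/2}A_i\|^2 .
\]
For the second, note that $R(s)=(G(s)KG(s)-\Pi K\Pi)/s$ is stable and strictly proper. Let $\nu\ge0$ be the least number such that
\begin{equation}\label{eq:nu}
\tfrac12\big(R(\imath\omega)+R(\imath\omega)^*\big)+\nu K\succeq0\quad\text{for all }\omega\in\R .
\end{equation}

\begin{remark}\label{re:nu}
Suppose that the PI estimator is used and that all $K_i$ are equal. Then $K$ commutes with $G$, and by \eqref{eq:G} the eigenvalues of $-K^{-1}\re R(\imath\omega)$ are
\[
-\frac{\im G_\sigma(\imath\omega)^2}{\omega}=\frac{2\alpha(1-\sigma^2/\omega^2)}{(\alpha^2+\vartheta^2)^2}\le2 .
\]
The value $2$ is approached for $\sigma=0$ as $\omega\to0$. Hence $\nu=2$ on every graph, and each agent can check its part of the condition $\nu\gamma c^2\le1$ from its own data.
\end{remark}

\subsection{Convergence Analysis}
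Assumptions~\ref{as:cvx} and \ref{as:kkt} are in force throughout. Use $(K^x)^{-1/2}x$ as the decision variable, and replace $(g_j,\lambda_j)$ by $(k_j^\lambda g_j,\lambda_j/k_j^\lambda)$. This preserves the assumptions and reduces \eqref{eq:alg} to the case $K^x=I$, $k_j^\lambda=1$, in which $\gamma=\|K^{1/2}A\|^2$. We work in these coordinates. A prime denotes differentiation in the slow time $\tau$, where $d\tau=\epsilon\,dt$; note that $\tau\to\infty$. We also put $\beta=\dot\epsilon^2/\epsilon^3$. Both $\epsilon$ and $\beta$ are nonincreasing, and $\beta\to0$.

Given a continuously differentiable reference curve $p(t)$, define
\begin{gather*}
w^h=\epsilon\big(y^h+F^{-1}B(Ap+b)\big),\qquad w^\mu=y^\mu+F^{-1}B\mu,\qquad\eta=\mu-KEF^{-1}w^h,\\
r=\epsilon A(x-p),\qquad\chi=\Pi(Ap+b),\qquad d=(\dot\epsilon/\epsilon)w^h+\epsilon F^{-1}BA\dot p .
\end{gather*}
Let $w=(w^h,w^\mu)$ and $e=(d,\ \epsilon F^{-1}BK(\chi-L\mu))$, and let
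\[
\cF=\begin{bmatrix}F&0\\F^{-1}BKE&F\end{bmatrix},\qquad\cB=\begin{bmatrix}B\\0\end{bmatrix},\qquad\cC=\begin{bmatrix}\Pi KEF^{-1}&E\end{bmatrix}.
\]
Since $\cF$ is Hurwitz, there is $P\succ0$ with $P\cF+\cF^\top P=-2I$. For $z\in Z$ we write $\hat\eta=\eta-\one\mu^*$ and $v=A^\top(\xi^\mu-\one\mu^*)$.

\begin{lemma}\label{le:form}
We have $\cC(sI-\cF)^{-1}\cB=R(s)$. Along every solution,
\begin{gather}
\dot\eta=K(\Pi r+\epsilon\chi-\epsilon L\mu-EF^{-1}d),\qquad\dot w=\cF w+\cB r+e,\qquad\xi^\mu=\Pi\eta+\cC w,\label{eq:form}\\
\big(\tfrac12|\hat\eta|_{K^{-1}}^2\big)'\le(x-p)^\top(v-A^\top\cC w)+\hat\eta^\top\chi-\tfrac12\eta^\top L\eta+C|w^h|^2+C|\hat\eta||d|/\epsilon ,\label{eq:eta}
\end{gather}
where $C$ depends only on the estimator, $K$ and $L$.
\end{lemma}
\begin{pf}
Differentiation gives $\dot w^h=Fw^h+Br+d$ and $\dot w^\mu=Fw^\mu+F^{-1}B\dot\mu$. Since $EF^{-1}B=-\Pi$, we have $\dot\mu=KEw^h+\epsilon K(\chi-L\mu)$ and $\xi^\mu=Ew^\mu+\Pi\mu$. These relations give \eqref{eq:form}. The identity $EF^{-1}(sI-F)^{-1}B=(G-\Pi)/s$ shows that the transfer function is $\Pi K(G-\Pi)/s+(G-\Pi)KG/s=R$. To obtain \eqref{eq:eta}, multiply the equation for $\eta$ by $\hat\eta^\top K^{-1}/\epsilon$. Then use $A^\top\Pi\hat\eta=v-A^\top\cC w$ and $\hat\eta^\top L\mu\ge\frac12\eta^\top L\eta-C|w^h|^2$.
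\end{pf}

Except inside the proof of Lemma~\ref{le:growth}, we take $p\equiv x^*$. Then $\chi=0$ and $|d|/\epsilon=\sqrt{\beta/\epsilon}\,|w^h|$. With the convention $0\ln0=0$, define
\begin{gather*}
\Lambda_z=\sum_j\Big(\lambda_j-\lambda_j^*+\lambda_j^*\ln\frac{\lambda_j^*}{\lambda_j}\Big),\qquad
V_z=\tfrac12|\hat x|^2+\Lambda_z+\tfrac12|\hat\eta|_{K^{-1}}^2+|w|_P^2,\qquad\Phi=\inf_{z\in Z}V_z,\\
D_0=\Delta_f+\phi+\sum_j\lambda_j\big(\Delta_{g_j}+|g_j(x^*)|\big),\qquad D=D_0+\tfrac14\eta^\top L\eta+|w|^2/\epsilon .
\end{gather*}
Note that $D$ does not depend on $z$ and that $\Lambda_z\ge\sum_j(\sqrt{\lambda_j}-\sqrt{\lambda_j^*})^2$. Under Assumption~\ref{as:slater}, the inequality $\phi_z(x^\circ)\ge0$ bounds $\lambda^*$ uniformly over $Z$. Consequently, $\Phi\to0$ implies exact convergence.

\begin{lemma}\label{le:energy}
Every maximal solution is defined for all $t\ge0$. There are $\epsilon_0>0$ and $C$, independent of $z$, $a$, $c$ and the solution, such that
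\begin{equation}\label{eq:V}
V_z'\le-D+C\epsilon|\hat x|^2+C\beta|\hat\eta|^2\qquad\text{whenever }\epsilon+\beta\le\epsilon_0 .
\end{equation}
\end{lemma}
\begin{pf}
We have $\Lambda_z'=(\lambda-\lambda^*)^\top g(x)$ and $\hat x^\top A^\top\one\mu^*=\mu^{*\top}h(x)$. Expressing $\hat x^\top\nabla f$ and $\hat x^\top\nabla g_j$ through $\Delta_f$ and $\Delta_{g_j}$ gives
\begin{equation}\label{eq:U}
\big(\tfrac12|\hat x|^2+\Lambda_z\big)'=-D_0-(\phi_z-\phi)-\hat x^\top v .
\end{equation}
Add \eqref{eq:eta} and $(|w|_P^2)'=\epsilon^{-1}(-2|w|^2+2w^\top P(\cB r+e))$. Since $|L\mu|\le|L\eta|+C|w|$, we get
\[
V_z'\le-D_0-\tfrac12\eta^\top L\eta-\frac2\epsilon|w|^2+C|w|\big(|\hat x|+|L\eta|+|w|\big)+C\sqrt{\beta/\epsilon}\,|w|\big(|w|+|\hat\eta|\big).
\]
On a bounded time interval the right side is at most a constant times $V_z$. Thus the state stays bounded there, and $\lambda$ stays positive because $(\ln\lambda_j)'=g_j(x)$. For small $\epsilon+\beta$, Young's inequality gives \eqref{eq:V}.
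\end{pf}

The next lemma replaces LaSalle's principle. It requires neither a bound on the solution nor uniqueness of the multiplier.

\begin{lemma}\label{le:obs}
Let Assumption~\ref{as:slater} hold. For every $\theta>0$ there is $\delta>0$, independent of $a$, $c$ and the solution, with the following property. If $\epsilon+\beta\le1$ on a slow-time interval of length one and $\int D\,d\tau\le\delta$ over it, then $\Phi\le\theta$ at some point of the interval.
\end{lemma}
\begin{pf}
Otherwise there is a sequence of solutions, translated to $[0,1]$, with $\int D\to0$ and $\Phi>\theta$ throughout. All limits below refer to this sequence. By Lemma~\ref{le:cvx} and the Cauchy-Schwarz inequality, the functions
\[
\hat x,\qquad\nabla f(x)-\nabla f(x^*),\qquad L\eta,\qquad w/\sqrt\epsilon
\]
tend to zero in $L^1$. So does $\lambda_j$ for each inactive $j$, that is, for each $j$ with $g_j(x^*)<0$. By \eqref{eq:form}, $\eta'\to0$ in $L^1$, so $\eta-\eta(0)\to0$ uniformly.

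Let $\psi\ge0$ be smooth with compact support in $(0,1)$. Then $\int\psi x'=-\int\psi'\hat x\to0$. Lemma~\ref{le:cvx} also gives $\int\psi\lambda_j|\nabla g_j(x)-\nabla g_j(x^*)|=o(1)(1+\int\psi\lambda_j)$. The equation for $x$ therefore yields
\begin{equation}\label{eq:weak}
\big(\nabla f(x^*)+A^\top\Pi\eta(0)\big)\int\psi+\nabla g(x^*)\int\psi\lambda=o(1)\Big(1+\int\psi|\lambda|\Big).
\end{equation}
Take the inner product with $x^\circ-x^*$. The term in $\eta(0)$ vanishes, and $\nabla g_j(x^*)^\top(x^\circ-x^*)\le g_j(x^\circ)<0$ for each active $j$. Hence $\int\psi\lambda$ is bounded, and then so is $A^\top\Pi\eta(0)$. Along a subsequence, $A^\top\Pi\eta(0)\to A^\top\one\bar\mu$ for some $\bar\mu$.

For active $j$ we have $(\ln\lambda_j)'\ge\nabla g_j(x^*)^\top\hat x$. Thus $\lambda_j$ is the product of a nondecreasing function and a factor that tends to one uniformly. The bounds on $\int\psi\lambda_j$ make $\lambda_j$ uniformly bounded on each $[0,s]$ with $s<1$. By Helly's selection theorem, a subsequence converges pointwise on $(0,1)$ to a function $\lambda_j^\infty\ge0$. Put $\lambda_j^\infty=0$ for inactive $j$. Passing to the limit in \eqref{eq:weak} for all $\psi$ shows that $(\bar\mu,\lambda^\infty(s))\in Z$ for almost every $s$.

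Along a further subsequence, we can fix such an $s$ at which $\hat x$, $w$, $L\eta$ and $\lambda-\lambda^\infty$ all tend to zero. Let $\mu^\dagger=\one^\top\eta(s)/n$, so that $A^\top\one\mu^\dagger\to A^\top\one\bar\mu$. Let $\mu^*$ be the projection of $\mu^\dagger$ onto $\bar\mu+\ker(A^\top\one)$. Then $\mu^*-\mu^\dagger\to0$ and $z=(\mu^*,\lambda^\infty(s))\in Z$. It follows that $V_z(s)\to0$, contradicting $\Phi>\theta$.
\end{pf}

\begin{lemma}\label{le:desc}
Let Assumption~\ref{as:slater} hold. There is $\kappa>0$ such that for every $\theta>0$ there is $\delta>0$ with the following property, where neither constant depends on $a$, $c$ or the solution. If $\epsilon^2\Phi\le\kappa$ and $\epsilon+\beta(1+\Phi)\le\delta$ at a slow time $s$, then
\[
\Phi\le\Phi(s)+\theta\ \text{ on }[s,s+1],\qquad\Phi(s+1)\le\max\{\Phi(s)-\delta,\ \theta\}.
\]
\end{lemma}
\begin{pf}
Choose $z$ with $V_z(s)$ arbitrarily close to $\Phi(s)$. For small $\delta$, inequality \eqref{eq:V} and Gronwall's lemma give $V_z\le2V_z(s)$ on $[s,s+1]$. Hence $\epsilon^2|\hat x|^2\le8\kappa$ there. If $|\hat x|\le1$, the term $C\epsilon|\hat x|^2$ in \eqref{eq:V} is at most $C\epsilon$. If $|\hat x|\ge1$, Lemma~\ref{le:cvx} bounds it by $C\sqrt\kappa\,\phi$, which is at most $\phi/2$ for a suitable $\kappa$. Integrating \eqref{eq:V}, we obtain
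\begin{equation}\label{eq:Phi}
\Phi(s_1)\le\Phi(s)-\tfrac12\int_s^{s_1}D\,d\tau+C(\epsilon+\beta\Phi)(s),\qquad s\le s_1\le s+1 .
\end{equation}
This proves the first claim. Let $\delta_1$ be given by Lemma~\ref{le:obs} for $\theta/2$. If $\int_s^{s+1}D>\delta_1$, then $\Phi(s+1)\le\Phi(s)-\delta_1/2+C\delta$. Otherwise $\Phi\le\theta/2$ somewhere in $[s,s+1]$, and \eqref{eq:Phi} started from that point gives $\Phi(s+1)\le\theta/2+C\delta(1+\theta)$. Both cases give the second claim when $\delta$ is small.
\end{pf}

It remains to show that solutions enter the region $\epsilon^2\Phi\le\kappa$. At $a=1/2$, Gronwall's lemma gives only a polynomial bound with an unspecified exponent. We obtain the sharp bound by measuring $x$ from its own running average, shifted slightly toward the Slater point.

\begin{lemma}\label{le:growth}
Let Assumption~\ref{as:slater} hold, let $a=1/2$, and let $\nu\gamma c^2\le1$. Then $\epsilon^2V_z\to0$ for every solution and every $z\in Z$.
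\end{lemma}
\begin{pf}
Take $\tau=2c\sqrt{1+t}$ and $\tau_0=2c$. Then $\epsilon=2c^2/\tau$, $\nu\gamma\epsilon\le2/\tau$, and $|\dot\epsilon|/\epsilon=\epsilon^2/(2c^2)$. Constants may now depend on the solution and on $z$. By \eqref{eq:V}, $V_z'\le CV_z/\tau$ for large $\tau$, so $\ln\lambda_j\le C\ln\tau$ eventually.

\emph{Step 1: the reference curve.} Let $T=\tau+\sqrt\tau$ and
\[
p=\frac1T\Big(\int_{\tau_0}^\tau x\,ds+(\tau_0+\sqrt\tau)x^\circ\Big),\qquad\text{so that}\qquad Tp'=x-p+\frac{x^\circ-p}{2\sqrt\tau}.
\]
In Steps 1--4, the variables of Lemma~\ref{le:form} refer to this curve. Jensen's inequality and $(\ln\lambda_j)'=g_j(x)$ give
\[
Tg_j(p)\le\ln\frac{\lambda_j(\tau)}{\lambda_j(\tau_0)}+(\tau_0+\sqrt\tau)g_j(x^\circ).
\]
Hence $g(p)\le0$ for $\tau\ge\tau_1$, if $\tau_1$ is large enough. Put
\[
\phi_0=\phi_z-\lambda^{*\top}g=f-f(x^*)+\mu^{*\top}h,\qquad Q=\Lambda_z+\int_{\tau_0}^\tau\phi_z(x)\,ds\ge0 .
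\]
Then $Q'=\phi_0(x)+\lambda^\top g(x)$. Moreover,
\[
\int_{\tau_0}^\tau\phi_0(x)\,ds=\int_{\tau_0}^\tau\phi_z(x)\,ds-\sum_j\lambda_j^*\ln\frac{\lambda_j(\tau)}{\lambda_j(\tau_0)}\le Q+C ,
\]
so Jensen's inequality gives $\phi_0(p)\le Q/\tau+C$. Now $x'=-\nabla(\phi_0+\lambda^\top g)(x)-v$, and $\phi_0+\lambda^\top g$ is convex. Therefore, for $\tau\ge\tau_1$,
\begin{equation}\label{eq:g1}
\big(\tfrac12|x-p|^2+Q\big)'\le\phi_0(p)+\lambda^\top g(p)-(x-p)^\top(v+p')\le\frac Q\tau+C-(x-p)^\top(v+p').
\end{equation}

\emph{Step 2: the energy.} Split $w=w_0+w_1$, where $\dot w_0=\cF w_0+\cB r$ with $w_0=0$ at $\tau_1$, and $\dot w_1=\cF w_1+e$. Let $t_1$ be the time corresponding to $\tau_1$, and set
\[
S=\int_{t_1}^t\big(r^\top\cC w_0+\nu\,r^\top Kr\big)\,dt .
\]
Extend $r$ by zero outside $[t_1,t]$. Causality, Parseval's identity and \eqref{eq:nu} show that $S\ge0$. Also,
\begin{equation}\label{eq:g2}
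S'\le(x-p)^\top A^\top\cC w_0+\frac2\tau|x-p|^2 .
\end{equation}
Define
\[
\cE=\tfrac12|x-p|^2+Q+\tfrac12|\hat\eta|_{K^{-1}}^2+S+\sqrt\tau\,|w_1|_P^2,\qquad N(\tau)=1+\sup_{\tau_1\le s\le\tau}\frac{\sqrt{\cE(s)}}s .
\]
All five terms of $\cE$ are nonnegative, and $N$ is nondecreasing.

\emph{Step 3: bounds in terms of $N$.} Clearly $|x-p|+|\hat\eta|\le CN\tau$. The equation for $p$ shows that $|p-x^\circ|$ increases at rate at most $|x-p|/T\le CN$. Thus $|p|+|x|\le CN\tau$ and $|p'|\le CN$. Since $F$ is Hurwitz, $|y^h|\le CN\tau$. It follows that $|w^h|\le CN$ and $|d|\le C\epsilon^2N$. The equation for $p$ also gives
\begin{equation}\label{eq:g3}
-(x-p)^\top p'\le-\frac{|x-p|^2}\tau+CN^2\sqrt\tau .
\end{equation}
Because $h(x^\circ)=0$, we have $(T\chi)'=\Pi(Ax+b)$. By \eqref{eq:form}, $(\Pi K^{-1}\hat\eta)'=\Pi(Ax+b)+O(N/\tau)$. Hence $T\chi=\Pi K^{-1}\hat\eta+O(N\sqrt\tau)$, and in particular $|\chi|\le CN$. Writing $\Pi=I-(I-\Pi)$, we get
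\begin{equation}\label{eq:g4}
\hat\eta^\top\chi\le\frac1\tau|\hat\eta|_{K^{-1}}^2+CN|L\eta|+CN^2\sqrt\tau .
\end{equation}
The last two terms of \eqref{eq:eta} are $O(N^2)$. Next, $|e|\le C\epsilon(N+|L\eta|)$, so for large $\tau_1$,
\begin{equation}\label{eq:g5}
\big(\sqrt\tau\,|w_1|_P^2\big)'\le-\frac{\sqrt\tau}\epsilon|w_1|^2+C\epsilon\sqrt\tau\,\big(N^2+|L\eta|^2\big).
\end{equation}
The constant multiplying $|L\eta|^2$ depends only on the system matrices. We may therefore fix $\tau_1$ so large that this term is at most $\frac14\eta^\top L\eta$. Finally, Young's inequality gives
\begin{equation}\label{eq:g6}
-(x-p)^\top A^\top\cC w_1\le CN\tau|w_1|\le\frac{\sqrt\tau}\epsilon|w_1|^2+CN^2\sqrt\tau .
\end{equation}

\emph{Step 4: summation.} Add \eqref{eq:eta}, \eqref{eq:g1}, \eqref{eq:g2} and \eqref{eq:g5}. The terms in $v$ and in $w_0$ cancel. Apply \eqref{eq:g3}, \eqref{eq:g4} and \eqref{eq:g6}, together with $CN|L\eta|\le\frac14\eta^\top L\eta+CN^2$. The result is
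\[
\cE'\le\frac{|x-p|^2+|\hat\eta|_{K^{-1}}^2+Q}\tau+CN^2\sqrt\tau\le\frac{2\cE-Q}\tau+CN^2\sqrt\tau .
\]
Equivalently, $(\cE/\tau^2)'\le-Q/\tau^3+CN^2\tau^{-3/2}$. Hence $N(\tau)^2\le C+C\int_{\tau_1}^\tau N^2s^{-3/2}ds$, and $N$ is bounded by Gronwall's lemma. It follows that $|x|=O(\tau)$ and $\int^\infty Qs^{-3}ds<\infty$. The integral of $\phi(x)$ is nondecreasing and at most $Q$, so
\[
\int_{\tau_0}^\tau\phi(x)\,ds\le2\tau^2\int_\tau^\infty Q(s)s^{-3}ds=o(\tau^2).
\]

\emph{Step 5: return to $V_z$.} We now know that $\epsilon|\hat x|$ is bounded, and $|\hat x|\le1+C\phi$ by Lemma~\ref{le:cvx}. As $\beta=O(\tau^{-3})$, inequality \eqref{eq:V} gives $V_z'\le C(1+\phi)+C\tau^{-3}V_z$. Thus $V_z=O(\tau+\int_{\tau_0}^\tau\phi)=o(\tau^2)$.
\end{pf}

We call the agents \emph{homogeneous} if $\gamma>0$ and, in the original coordinates, neither $K_i$ nor $k_i^xA_iA_i^\top$ depends on $i$.

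\begin{lemma}\label{le:div}
Let the agents be homogeneous and use the PI estimator. Take $f_i=\sqrt{1+|x_i|^2}$, $b=0$, and no inequality constraints. If $a<1/2$, or if $a=1/2$ and $2\gamma c^2>1$, then \eqref{eq:alg} has an unbounded solution. For $a=0$ and small $\epsilon$, there is one with $\Phi(0)=O(\epsilon^{-2})$.
\end{lemma}
\begin{pf}
Let $\Sigma=A_iA_i^\top$. Choose a unit eigenvector $u_0$ of $K_1^{1/2}\Sigma K_1^{1/2}$ for the eigenvalue $\gamma$, and let $u=K_1^{1/2}u_0$. Then $K_1\Sigma u=\gamma u$ and $|A_i^\top u|^2=\gamma$. The subspace
\[
x_i=q_1A_i^\top u/\sqrt\gamma,\qquad\xi_i^h=q_2\Sigma u/\sqrt\gamma,\qquad\mu_i=q_3u,\qquad\xi_i^\mu=q_4u,\qquad\zeta^h=\zeta^\mu=0
\]
is invariant. With $\be=\sqrt\gamma\,\epsilon$, the dynamics on it are
\begin{equation}\label{eq:q}
\dot q_1=-\be q_4-\frac{\epsilon q_1}{\sqrt{1+q_1^2}},\qquad\dot q_2=q_1-q_2,\qquad\dot q_3=\be q_2,\qquad\dot q_4=q_3-q_4 .
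\end{equation}

Suppose first that $a=0$, and regard the fraction in \eqref{eq:q} as a bounded input. The remaining linear system has characteristic polynomial $s^2(s+1)^2+\be^2$. Its root $s_0=(-1+\sqrt{1+4\imath\be})/2$ has positive real part. A corresponding left eigenvector $\ell$ satisfies $\frac d{dt}\ell q=s_0\ell q+O(1)$. So $\ell q$ diverges if it is initially large.

Now let $0<a\le1/2$, or let $a=0$ with $\epsilon$ small. Then $|d\be/dt|\le C\be^3$. Put $X=q_1-\be q_4+\be^2q_2$ and $Y=q_3+\be q_2+\be^2q_4$. Direct differentiation gives
\[
\dot X=-\be Y+\be^2X+O(\be+\be^3|q|),\qquad\dot Y=\be X+\be^2Y+O(\be^3|q|).
\]
Let $\varrho=|(X,Y)|$ and $\varsigma=|(q_2,q_4)|$, and consider the region $\{\varsigma\le2\varrho,\ \be\varrho\ge\Gamma\}$. There $|q|\le C\varrho$, and
\[
\frac d{dt}\ln(\be\varrho)\ge\be^2\Big(1-C\be-\frac C\Gamma\Big)-\frac a{1+t}.
\]
By hypothesis, $\liminf_{t\to\infty}(1+t)\be^2>a$. The right side is therefore positive for a large $\Gamma$ and all $t$ beyond some $t_1$. When $a=0$ we may take $t_1=0$ and $\Gamma$ independent of $\epsilon$. On the boundary $\varsigma=2\varrho$ we have
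\[
\dot\varsigma\le-\varsigma+|(q_1,q_3)|\le-\varrho+C\be\varrho<0<\dot\varrho .
\]
The region is thus forward invariant from $t_1$, and $\varrho\to\infty$ in it. Start from $q(t_1)=(\Gamma/\be(t_1),0,0,0)$. Since \eqref{eq:q} is globally Lipschitz, this solution extends back to $t=0$. For $a=0$ it has $\Phi(0)=O(\epsilon^{-2})$.
\end{pf}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cvx}--\ref{as:slater} hold, and let $\epsilon(t)=c(1+t)^{-a}$ with $c>0$ and $0\le a\le1$.

(a) For any average estimator and any gains, every solution of \eqref{eq:alg} converges exactly if
\begin{equation}\label{eq:cond}
a>\tfrac12,\qquad\text{or}\qquad a=\tfrac12\ \text{ and }\ \nu\gamma c^2\le1 .
\end{equation}

(b) Suppose that the agents are homogeneous and use the PI estimator, so that $\nu=2$. If \eqref{eq:cond} fails, then on every graph there is a problem with the given $A$, smooth strictly convex costs and no inequality constraints for which \eqref{eq:alg} has an unbounded solution.
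\end{theorem}
\begin{pf}
If $a>1/2$, then $\int(\epsilon+\beta)\,d\tau=\int(\epsilon^2+\dot\epsilon^2/\epsilon^2)\,dt<\infty$, so $V_z$ is bounded by \eqref{eq:V}. If $a=1/2$, then Lemma~\ref{le:growth} applies and $\beta=O(\epsilon^3)$. In both cases $\epsilon^2\Phi\to0$ and $\epsilon+\beta(1+\Phi)\to0$. For each $\theta>0$, Lemma~\ref{le:desc} therefore applies at all large slow times, and iterating it gives $\limsup\Phi\le2\theta$. Hence $\Phi\to0$, which proves (a). Part (b) follows from Remark~\ref{re:nu} and Lemma~\ref{le:div}.
\end{pf}

The same lemmas sharpen the theorem of \cite{HA} in its original regime.

\begin{theorem}\label{th:spa}
Let Assumptions~\ref{as:cvx}--\ref{as:slater} hold, let $\epsilon$ be constant, and let $\kappa$ be as in Lemma~\ref{le:desc}.

(a) For every $\theta>0$ there is $\delta>0$ such that, if $\epsilon\le\delta$ and $\Phi(0)\le\kappa/\epsilon^2$, then at every time $t\ge0$,
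\[
\Phi\le\max\{\Phi(0)-\delta\lfloor\epsilon t\rfloor,\ \theta\}+\theta .
\]

(b) If $\liminf_{x\to x^*}\phi(x)/|\hat x|^2>0$, then for all small $\epsilon$, every solution with $\Phi(0)\le\kappa/\epsilon^2$ converges exactly.
\end{theorem}
\begin{pf}
Here $\beta=0$. For (a), decrease the $\delta$ of Lemma~\ref{le:desc} so that $\delta^2\theta\le\kappa$, and apply that lemma inductively at $\tau=0,1,2,\dots$ For (b), when $\epsilon$ is small the term $C\epsilon|\hat x|^2$ is at most $\phi/2$ also for $|\hat x|\le1$. So \eqref{eq:Phi} holds without its last term. Then $\Phi$ is nonincreasing and $\int^\infty D\,d\tau<\infty$, and Lemma~\ref{le:obs} gives $\Phi\to0$.
\end{pf}

On a compact set of initial states with $\lambda>0$, the value $\Phi(0)$ is bounded uniformly in $\epsilon\le1$. Part (a) thus steers any such set into any neighborhood of the saddle points, which is the conclusion of \cite{HA} without the rank condition. By Lemma~\ref{le:div}, the order $\epsilon^{-2}$ cannot be improved. Nor can the growth hypothesis in (b) be omitted. With $f_i=|x_i|^4$ in Lemma~\ref{le:div}, the linearization at the optimizer has the unstable eigenvalue $s_0$ for every $\epsilon>0$.

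\subsection{Global Convergence with a Constant Parameter}
We next determine exactly how much curvature a constant $\epsilon$ requires. The transfer function from $A\hat x$ to $\xi^\mu$ in \eqref{eq:alg} is
\[
H(s)=G(s)\big(sK^{-1}/\epsilon+L\big)^{-1}G(s).
\]
If $G(s)$ is symmetric, then so is $H(s)$, and $\re H(\imath\omega)$ is the Hermitian part of $H(\imath\omega)$. Each $z\in Z$ defines a \emph{KKT equilibrium}, given by $x=x^*$, $\mu=\one\mu^*$, $\lambda=\lambda^*$ and $w=0$.

\begin{theorem}\label{th:freq}
Fix the graph, an average estimator with symmetric $G(s)$, the matrices $A$ and $K$, a constant $\epsilon>0$, and $M=\operatorname{blkdiag}(M_i)\succeq0$. The following statements are equivalent.

(i) $M+A^\top\re H(\imath\omega)A\succeq0$ for all $\omega>0$.

(ii) For all $f$, $g$, $b$ satisfying Assumptions~\ref{as:cvx} and \ref{as:kkt} with $f-\frac12x^\top Mx$ strictly convex, and for all gains $k_i^x$ and $k_j^\lambda$, every KKT equilibrium is Lyapunov stable and every solution converges to one of them.
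\end{theorem}
\begin{pf}
Assume (i). The normalization of the gains changes the matrix in (i) by a congruence, so we may again take $K^x=I$ and $k_j^\lambda=1$. Let
\[
\bar K=(\one^\top K^{-1}\one)^{-1},\qquad\bar\eta=\bar K\one^\top K^{-1}\eta,\qquad\tilde\eta=\eta-\one\bar\eta .
\]
By \eqref{eq:form}, $\frac d{dt}\bar\eta=\epsilon\bar K\one^\top A\hat x$. The triple $(w^h,\tilde\eta,w^\mu)$ obeys a block triangular linear system driven by $A\hat x$. Its diagonal blocks are $F$, the restriction of $-\epsilon KL$ to $\{\one^\top K^{-1}\tilde\eta=0\}$, and $F$, all of which are Hurwitz. Its output $\xi^\mu-\one\bar\eta=\Pi\tilde\eta+\cC w$ has transfer function $H(s)-\epsilon\one\bar K\one^\top/s$, whose real part on the imaginary axis is that of $H$. Write this output as $u_0+u_1$, where $u_0$ is the zero-state response and $u_1$ is the exponentially decaying free response. By (i) and Parseval's identity,
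\[
S(t)=\epsilon\int_0^t\big(\hat x^\top M\hat x+\hat x^\top A^\top u_0\big)\,dt\ge0 .
\]
Let $W_z=\frac12|\hat x|^2+\Lambda_z+\frac12|\bar\eta-\mu^*|_{\bar K^{-1}}^2$ and $\rho(x)=(\nabla f(x)-\nabla f(x^*)-M\hat x)^\top\hat x$. Strict convexity gives $\rho(x)>0$ for $x\ne x^*$. Since $D_0\ge\Delta_f+\phi=\rho+\hat x^\top M\hat x$, identity \eqref{eq:U} yields
\begin{equation}\label{eq:W}
\frac d{dt}(W_z+S)\le-\epsilon\rho(x)+C|\hat x||u_1| .
\end{equation}
Thus $\sqrt{W_z+S}\le\sqrt{W_z(0)}+C\int_0^\infty|u_1|\,dt$. Together with the stability of the triangular system, this proves boundedness and Lyapunov stability.

It also follows that $\int_0^\infty\rho(x)\,dt<\infty$, so Barbalat's lemma gives $x\to x^*$. Then $w\to0$ and $\tilde\eta\to0$, and $\lambda_j\to0$ for inactive $j$. Since $\dot x$ is uniformly continuous, Barbalat's lemma also gives $\dot x\to0$. Every cluster point of $(\bar\eta,\lambda)$ therefore belongs to $Z$. We finish with Opial's argument \cite{Opial}. By \eqref{eq:W}, $W_z+S$ has a finite limit for each $z\in Z$, and $S$ does not depend on $z$. Hence $W_z-W_{z'}$ converges for any two cluster points $z$ and $z'$. Its limit is nonpositive along times approaching $z$ and nonnegative along times approaching $z'$, so it is zero. Then $W_{z'}\to0$ along times approaching $z$, which forces $z=z'$.

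Conversely, suppose that $M+A^\top\re H(\imath\omega)A$ has an eigenvalue $-\delta<0$ for some $\omega>0$. Let $u$ be a corresponding real eigenvector and let $J$ be its support. Index the scalar coordinates of $x$ by $j$. Take $b=0$, $K^x=kI$, $k_j^\lambda=1$, and
\[
f(x)=\tfrac12x^\top(M+\Xi)x-\sum_{j\in J}\lambda_j^*x^{(j)},\qquad g_j(x)=x^{(j)}\quad(j\in J),
\]
where $\Xi$ is positive diagonal and $\lambda_j^*>0$ for $j\in J$. This problem belongs to the class in (ii), and $(x^*,\mu^*,\lambda^*)=(0,0,\lambda^*)$ is a KKT point. Set $\lambda_j^*=0$ for $j\notin J$. A number $s$ with $\re s>0$ is an eigenvalue of the linearization whenever
\[
Y(s)=\frac s{\epsilon k}I+M+\Xi+\frac\epsilon s\operatorname{diag}(\lambda^*)+A^\top H(s)A
\]
is singular. For $j\in J$, the $j$th equation of $Y(s)u=0$ reads
\[
\Xi_{jj}+\frac{\epsilon\lambda_j^*}s=-\frac s{\epsilon k}-\frac{\big((M+A^\top H(s)A)u\big)_j}{u_j}.
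\]
For nonreal $s$ near $\imath\omega$, this determines real numbers $\Xi_{jj}$ and $\lambda_j^*$ that depend continuously on $s$. At $s=\imath\omega$ it gives $\Xi_{jj}=\delta$ and
\[
\frac{\epsilon\lambda_j^*}\omega=\frac\omega{\epsilon k}+\frac{(A^\top\im H(\imath\omega)Au)_j}{u_j},
\]
which is positive for small $k$. Fix such a $k$. Both numbers remain positive at a nearby point $s_0$ with $\re s_0>0$, and we fix these values. The principal submatrix $Y_J(s_0)$ is then singular.

Finally, set $\Xi_{jj}=\Gamma$ for $j\notin J$. As $\Gamma\to\infty$, the function $\Gamma^{-|J^c|}\det Y$ converges to $\det Y_J$ locally uniformly in the open right half-plane. The limit is not identically zero, since it is unbounded as $s\to+\infty$. By Hurwitz's theorem, $\det Y$ has a zero near $s_0$ when $\Gamma$ is large. The equilibrium is then unstable, so (ii) fails.
\end{pf}

\section{Application to Energy Networks}
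In economic dispatch, $x_i\in\R$ is the output of generator $i$, the balance of supply and demand has $A_i=1$, and capacity limits are local constraints. We use the PI estimator and $K=I$.

\subsection{Vanishing Parameter}
With $k_i^x=1$, the agents are homogeneous, $\gamma=1$ and $\nu=2$. By Theorem~\ref{th:main}, the schedule $\epsilon(t)=c/\sqrt{1+t}$ solves every dispatch problem satisfying Assumptions~\ref{as:cvx}--\ref{as:slater}, from every initial state, if and only if $c\le1/\sqrt2$. The threshold is the same for all graphs and all network sizes.

\subsection{Constant Parameter}
Fix $m>0$, and call a constant $\epsilon$ \emph{admissible} if statement (ii) of Theorem~\ref{th:freq} holds with $M=mI$.

\begin{corollary}\label{co:ed}
A constant $\epsilon$ is admissible if $2\epsilon+\epsilon^2/\min\{\sigma_2,1\}^3\le m$. As $\sigma_2\to0$, the supremum of the admissible values is $(1+o(1))\sqrt m\,\sigma_2^{3/2}$.
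\end{corollary}
\begin{pf}
On the eigenspace of $L$ with eigenvalue $\sigma$, the matrix $H$ acts as $H_\sigma(s)=\epsilon G_\sigma(s)^2/(s+\epsilon\sigma)$. By \eqref{eq:G} and the inequality $\vartheta\omega\le\omega^2$,
\[
-\re H_\sigma(\imath\omega)=\frac{2\epsilon\alpha\vartheta\omega+\epsilon^2\sigma(\vartheta^2-\alpha^2)}{(\alpha^2+\vartheta^2)^2(\omega^2+\epsilon^2\sigma^2)}\le2\epsilon+\frac{\epsilon^2\sigma}{\omega^4+(\alpha^2-2\sigma^2)\omega^2+\sigma^4}.
\]
The last denominator is at least $\sigma^4$ for $\sigma\le2$, and at least $\frac34\sigma^4\ge\sigma$ for $\sigma>2$. This proves the first claim. It also shows that $\Theta\sigma_2^{3/2}$ is admissible when $\Theta<\sqrt m$ and $\sigma_2$ is small.

Now let $\Theta>\sqrt m$, and choose $\Gamma$ with $\Gamma^2\Theta^2/(1+\Gamma^2)>m$. Put $\sigma=\sigma_2$ and $\omega=\Gamma\Theta\sigma^{5/2}$. Then $G_\sigma(\imath\omega)=\imath\Gamma\Theta\sqrt\sigma\,(1+o(1))$ as $\sigma\to0$. For every $\epsilon\ge\Theta\sigma^{3/2}$ we have $\omega/(\epsilon\sigma)\le\Gamma$. Hence, uniformly in such $\epsilon$,
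\[
-\re H_\sigma(\imath\omega)=\re\frac{\Gamma^2\Theta^2(1+o(1))}{1+\imath\omega/(\epsilon\sigma)}\ge\frac{\Gamma^2\Theta^2}{1+\Gamma^2}+o(1)>m .
\]
Condition (i) of Theorem~\ref{th:freq} therefore fails.
\end{pf}

On a path of $n$ generators, $\sigma_2=2-2\cos(\pi/n)$, so the threshold is asymptotic to $\sqrt m\,\pi^3/n^3$.

The two eight-generator examples of \cite{HA} have $A^\top A=I$ and $f_i''\ge2$. Every connected graph on eight nodes satisfies $\sigma_2\ge2-2\cos(\pi/8)>0.15$ \cite{Fiedler}. The bound on $\re H_\sigma$ above does not depend on $l$, and $2\epsilon+\epsilon^2/0.15^3<2$ for $\epsilon\le0.075$. With $K=I$, Theorem~\ref{th:freq} thus certifies global exact convergence in both examples for every constant $\epsilon\le0.075$.

\section{Conclusion and Future Work}
We have strengthened the semi-global practical guarantee of \cite{HA} to global exact convergence under weaker assumptions, by letting the time-scale parameter decay. For homogeneous agents with the PI estimator, we have found exactly which power laws achieve this, including the critical constant at the exponent $1/2$. For a constant parameter, we have determined the order of the region of attraction and the exact curvature needed for global stability. The optimal constant in \eqref{eq:cond} for heterogeneous agents remains open, as do convergence rates and the effect of unsynchronized clocks.

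\end{document}
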